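\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\newcommand{\wada}{\textsc{Wada}\xspace}
\newcommand{\cwada}{\textsc{Cwada}\xspace}
\newcommand{\adagrad}{\textsc{AdaGrad}\xspace}
\newcommand{\adam}{\textsc{Adam}\xspace}
\newcommand{\adamnc}{\textsc{AdamNc}\xspace}
\newcommand{\amsgrad}{\textsc{AmsGrad}\xspace}

\title{Weighted past gradients revisited: a cancellation perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

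\begin{document}
\maketitle

\begin{abstract}
The weighted adaptive algorithm (\wada) of Zhong et al.\ gives weight $t$ to the squared gradient of round $t$, and has regret $O(\sum_i(\sum_t t\,g_{t,i}^2)^{1/4})$ in online convex optimization. Its aim is a data-dependent bound below that of \adagrad. However, a bound that sees only the magnitudes of the gradients can gain at most a constant factor. In this paper we let the data choose the weights, so that gradients which cancel are discounted. The resulting \textit{Cancellation-Weighted Adaptive Algorithm} (\cwada) satisfies the \wada bound, the \adagrad bound and the gradient-variation bound up to constants. Moreover, any disjoint time intervals, chosen in hindsight, can be deleted from the last two bounds. A deleted interval $I$ is charged only the squared range of the cumulative gradient on $I$, times $\log\log|I|$. We prove that this iterated logarithm is optimal among all online algorithms. We also give loss sequences on which \cwada has regret $O(\sqrt{\log\log T})$, while \wada, \adagrad, \adamnc and \amsgrad have regret $\Omega(\sqrt T)$ for every choice of the step size parameter.
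\end{abstract}

\section{Introduction}

Adaptive gradient methods set one learning rate per coordinate from the gradients observed so far. The basic guarantee is that of \adagrad~\cite{duchi,mcmahan}, whose regret in online convex optimization is $O(\sum_i\norm{g_{1:T,i}}_2)$. \adam~\cite{kingma} replaces the equal weights on squared past gradients by exponentially growing ones, and can have linear regret~\cite{reddi}. Zhong et al.~\cite{zhong} asked for a weighting with a data-dependent bound as good as that of \adagrad, or better. They proposed \wada, which uses linearly growing weights. Their main theorem bounds its regret by $O(\sum_i(\sum_t t\,g_{t,i}^2)^{1/4})$.

This bound is never smaller in order than that of \adagrad (Section~\ref{sec:revisit}). A better one must use the signs of the gradients. The established way to do so is to predict each gradient and pay only for the prediction errors, which gives the optimistic and gradient-variation bounds~\cite{chiang,rakhlin,mohri}. These bounds still charge every round separately. When large, unpredictable gradients cancel each other over a long period, they grow like the square root of its length, although a learner that stood still during that period would lose almost nothing.

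We show that such periods can be exploited without knowing their positions, lengths or scales. Let $\omega(I)$ be the largest Euclidean norm of a sum of consecutive gradients inside an interval $I$. Let $D_\infty$ and $D_2$ be the $\ell_\infty$ and Euclidean diameters of the feasible set. Without predictions, our algorithm guarantees
\begin{equation}\label{eq:intro}
R(T)=O\Bigg(D_\infty\sum_{i=1}^d\sqrt{\sum_{t\notin\bigcup\cP}g_{t,i}^2}
+D_2\sqrt{\sum_{I\in\cP}\omega(I)^2\log\log(4|I|)}\Bigg)
\end{equation}
simultaneously for all $T$ and all families $\cP$ of disjoint intervals. The empty family gives the \adagrad bound. Our contributions are the following.

\begin{itemize}
\item We introduce \cwada, which computes a weight $\gamma_t\in(0,1]$ for each round and has regret $O(\sum_i(\sum_t\gamma_tg_{t,i}^2)^{1/2})$. It is deterministic, uses one subgradient and one projection per round, and needs neither the horizon nor a bound on the gradients.
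\item We prove \eqref{eq:intro}, together with its extension to arbitrary gradient predictions (Theorem~\ref{thm:main}). The bound of~\cite{zhong} follows, with a factor of order $\sqrt d$ removed. On a box, every coordinate may use its own intervals.
\item We prove that the optimal price of competing with all partitions into intervals of length at most $N$ is a factor $\Theta(\sqrt{\log\log N})$ (Theorem~\ref{thm:lower}). We also prove that \wada itself cannot satisfy \eqref{eq:intro}, so the change of algorithm is necessary (Theorem~\ref{thm:sep}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:alg} describes the algorithm and its weights. Section~\ref{sec:main} contains the main bound, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:con} concluding remarks. The theorems are proved in the appendixes.

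\section{Related work}\label{sec:related}

This section reviews the known regret bounds first, and then the sources of our techniques.

\amsgrad and \adamnc~\cite{reddi} repair \adam by making the effective learning rates non-increasing, and \wada has the same property. The original guarantees for all three need a decaying momentum parameter. Alacaoglu et al.~\cite{alacaoglu} removed this requirement for \amsgrad and \adamnc, and their bound for \adamnc has the order of the \adagrad bound. Polynomially growing weights were also studied by Shen et al.~\cite{shen}. In these works the averaging weights are fixed in advance.

Chiang et al.~\cite{chiang} and Rakhlin and Sridharan~\cite{rakhlin} obtained bounds in terms of gradient differences and prediction errors. Mohri and Yang~\cite{mohri} gave the coordinate-wise version, which is the closest earlier bound to ours. Recent work extends gradient-variation bounds to unbounded domains~\cite{zhao} and to interval regret~\cite{xie}. Intervals play a different role here: our comparator is fixed, and the intervals serve to shrink the bound. Comparator-adaptive methods~\cite{cutkosky} have bounded regret against the starting point, and so benefit when the sum of \emph{all} gradients is small. To our knowledge, no earlier bound adapts to cancellation on an unknown family of intervals.

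Postponing an update until the accumulated gradient crosses a threshold is a known device in online learning with movement costs~\cite{zhang,jacobsen}, where the threshold comes from the parameters of the problem. In~\cite{qiao} the batches are imposed on the learner. We have to compete with thresholds that are unknown and change over time. For this we adapt the multiplicative update for online set cover of Alon et al.~\cite{alon}, in the spirit of Meyerson's parking permit problem~\cite{meyerson}. Banerjee et al.~\cite{banerjee} used the related ski rental problem to combine follow-the-leader with a worst-case algorithm. Our potential resembles the virtual iterate used to analyze error feedback~\cite{stich}. Our lower bound uses the small-ball mechanism behind Chung's law of the iterated logarithm~\cite{chung}. It concerns a minimum over partitions of a random walk; the maximal square variation was determined by Lewko and Lewko~\cite{lewko}.

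\section{Preliminaries}\label{sec:pre}

This section sets up the notation and the problem, and records the bounds to be improved.

\subsection{Notations and assumptions}

We write $\norm{\cdot}$ for the Euclidean norm, $\norm{x}_V^2=\ip{x}{Vx}$, and $[T]=\{1,\dots,T\}$. Squares and roots of vectors are taken coordinate-wise, and $g_{1:T,i}=(g_{1,i},\dots,g_{T,i})$. An \emph{interval} is a nonempty set of consecutive rounds. We put
\[
\ell(n)=\log_2\log_2(4n),\qquad\text{so that }\ell(n)\ge\ell(1)=1 .
\]
The feasible set $\F\subset\R^d$ is compact and convex. The learner knows $D_\infty,D_2>0$ such that $\norm{x-y}_\infty\le D_\infty$ and $\norm{x-y}\le D_2$ for all $x,y\in\F$. One may always take $D_2=\sqrt d\,D_\infty$, so this adds nothing to the boundedness assumption of~\cite{zhong}. A bound $\norm{g_t}_\infty\le G_\infty$ is used only for comparison with that paper.

\subsection{Problem statement}

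In round $t$ the learner plays $x_t\in\F$ and observes a subgradient $g_t\in\partial f_t(x_t)$ of a convex loss $f_t$. The regret satisfies
\[
R(T)=\sum_{t=1}^Tf_t(x_t)-\min_{u\in\F}\sum_{t=1}^Tf_t(u)
\ \le\ \widetilde R(T):=\max_{u\in\F}\sum_{t=1}^T\ip{g_t}{x_t-u}.
\]
Before round $t$ the learner may hold a prediction $h_t\in\R^d$ of $g_t$, with $h_1=0$. The choice $h_t\equiv0$ is the setting of~\cite{zhong}. Our upper bounds hold for arbitrary sequences $g_t$ and $h_t$, which may depend on the iterates. Define
\[
e_t=g_t-h_t,\qquad S_t=\sum_{s=1}^tg_s,\qquad \hat S_t=S_{t-1}+h_t=S_t-e_t .
\]
The \emph{range} $\omega(I)$ of an interval $I$ is the Euclidean diameter of the set
\[
\Omega(I)=\{S_t:t\in I\}\cup\{\hat S_t:t\in I\}.
\]
Thus $\omega(\{t\})=\norm{e_t}$. When $h_t\equiv0$, the range is the maximum of $\norm{\sum_{t\in J}g_t}$ over intervals $J\subseteq I$. We write $\omega_i(I)$ for the range computed from coordinate $i$ alone.

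\subsection{Existing data-dependent bounds}

With a suitable step size, \adagrad~\cite{duchi} satisfies
\begin{equation}\label{eq:adagrad}
R(T)\le\sqrt2\,D_\infty\sum_{i=1}^d\norm{g_{1:T,i}} .
\end{equation}
With $g_0=0$, the method of Mohri and Yang~\cite{mohri} satisfies
\begin{equation}\label{eq:variation}
R(T)\le2D_\infty\sum_{i=1}^d\sqrt{\sum_{t=1}^T(g_{t,i}-g_{t-1,i})^2}.
\end{equation}
For \wada with step sizes $\alpha/\sqrt t$ and momentum parameters $\beta_{1t}\le\beta_1<1$, the bound in \cite[Theorem~3]{zhong} is
\begin{equation}\label{eq:wada}
\left(\frac{D_\infty^2}{2\alpha(1-\beta_1)}+\frac{\alpha dG_\infty}{(1-\beta_1)^2}\right)
\sum_{i=1}^d\sqrt[4]{\sum_{t=1}^Tt\,g_{t,i}^2}
\end{equation}
plus a nonnegative term, which stays bounded when $\beta_{1t}$ decays geometrically. We have restored the factor $1/\alpha$, which arises from Theorem~1 of that paper but is omitted in its Theorem~3. These three bounds serve for comparison only, and our proofs do not use them.

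\section{Cancellation-weighted adaptive algorithm}\label{sec:alg}

We begin this section with the limits of bounds based on magnitudes. We then define \cwada and state the two properties of its weights from which the main result follows.

\subsection{Fixed weights revisited}\label{sec:revisit}

If $0\le a_t\le G_\infty^2$ for all $t$, then
\begin{equation}\label{eq:compare}
\Big(\sum_{t}a_t\Big)^2\le2\sum_ta_t\sum_{s\le t}a_s\le2G_\infty^2\sum_tt\,a_t .
\end{equation}
The coefficient in \eqref{eq:wada} is at least $D_\infty\sqrt{2dG_\infty}$. Taking $a_t=g_{t,i}^2$, we see that \eqref{eq:wada} is at least $2^{1/4}\sqrt d\,D_\infty\sum_i\norm{g_{1:T,i}}$, however fast the gradients decrease.

A standard argument shows that other functions of the magnitudes cannot do much better. A sum $X$ of fixed numbers with independent uniform signs has $\E X^4\le3(\E X^2)^2$, so H\"older's inequality gives
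\begin{equation}\label{eq:khintchine}
\E|X|\ge\sqrt{\E X^2/3}.
\end{equation}
On a cube of side $D_\infty$, take linear losses with prescribed magnitudes $|g_{t,i}|$ and independent uniform signs. By \eqref{eq:khintchine}, every algorithm has expected regret at least $D_\infty\sum_i\norm{g_{1:T,i}}/(2\sqrt3)$. We therefore let the weights depend on the signs.

\subsection{Details of \cwada}

The algorithm divides one unit of mass among several copies of the iterate. A \emph{cell} is a triple $(p,y,z)$ with a mass $p>0$, a point $y\in\F$ and an \emph{anchor} $z\in\R^d$. The anchor is the cumulative gradient that the cell has already applied, so $S_t-z$ is still pending. To \emph{merge} cells is to replace them by one cell that has their total mass, their mass-weighted mean point and their mass-weighted mean anchor.

One cell is \emph{active} and moves in every round. The others are \emph{frozen}. Each level $j\in\mathbb Z$ holds at most one frozen cell $(p_j,y_j,z_j)$, and we write $p_j=0$ if the level is empty. The cell at level $j$ takes no gradient step until its pending gradient exceeds $2^j$ in norm. Gradients that cancel before then cost it nothing.

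Fix a parameter $\theta\in(0,1]$. For $v\in\R^d_{\ge0}$, integers $k\ge0$ and reals $\gamma\ge0$, let
\[
B(v)=D_\infty\sum_{i=1}^d\sqrt{v_i},\qquad
\pi_k=\frac1{(k+1)(k+2)},\qquad
W_t(\gamma)=\frac{\theta^3}{D_2^2}\Big[B(v_{t-1}+\gamma e_t^2)^2-B(v_{t-1})^2\Big].
\]
Note that $\sum_k\pi_k=1$. If $e_t\ne0$, let
\[
j_t=\lceil\log_2\norm{e_t}\rceil,\qquad J_t=\{j_t,\,j_t+1,\,\dots,\,j_t+\lfloor\log_2t\rfloor\}.
\]
If $e_t=0$, let $J_t=\emptyset$. The method is Algorithm~\ref{alg:cwada}.

\begin{algorithm}[ht]
\caption{Cancellation-weighted adaptive algorithm (\cwada)}\label{alg:cwada}
\begin{algorithmic}
\STATE {\bfseries Input:} $x_1\in\F$, diameters $D_\infty,D_2$, parameter $\theta\in(0,1]$
\STATE {\bfseries Initialize:} $v_0=0$, active cell $(1,x_1,0)$, all levels empty
\FOR{$t=1,2,\dots$}
\STATE {\bfseries Play} the mass-weighted mean $x_t$ of the points of all cells. Receive $g_t$ and $h_{t+1}$.
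\STATE {\bfseries Release} every frozen cell with $\max\{\norm{S_t-z_j},\norm{\hat S_{t+1}-z_j}\}>2^j$, emptying its level.
\STATE \quad Merge the released cells and the active cell into $(\mu_t,\bar y_t,\bar z_t)$.
\STATE {\bfseries Weight:} for $j\in J_t$ set $c_{t,j}=(p_j+\pi_{j-j_t})\,4^{-j}$, with $p_j$ taken after the release.
\STATE \quad Let $\gamma_t$ solve $\gamma+W_t(\gamma)\sum_{j\in J_t}c_{t,j}=\mu_t$. Set $w_t=W_t(\gamma_t)$ and $\delta_{t,j}=c_{t,j}w_t$.
\STATE \quad $v_t=v_{t-1}+\gamma_te_t^2$, \quad $V_t=\sqrt2\,\big(\diag(\sqrt{v_t})/D_\infty+\theta B(v_t)\,\mathrm{Id}/D_2^2\big)$
\STATE {\bfseries Step:} $m_t=\hat S_{t+1}-\bar z_t$, \quad $\tilde x_{t+1}\in\argmin_{x\in\F}\big\{\ip{m_t}{x}+\frac12\norm{x-\bar y_t}_{V_t}^2\big\}$
\STATE {\bfseries Freeze:} for each $j\in J_t$, merge $(\delta_{t,j},\tilde x_{t+1},\hat S_{t+1})$ into level $j$.
\STATE \quad The new active cell is $(\gamma_t,\tilde x_{t+1},\hat S_{t+1})$.
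\ENDFOR
\end{algorithmic}
\end{algorithm}

The left side of the equation for $\gamma_t$ is continuous and strictly increasing. It vanishes at $0$ and is at least $\mu_t$ at $\mu_t$. Hence there is a unique root $\gamma_t\in(0,\mu_t]$. The equation says that $\gamma_t+\sum_j\delta_{t,j}=\mu_t$, so the total mass remains one, $\gamma_t\le1$ and $x_t\in\F$.

From the first nonzero $e_t$ onward, $V_t$ is positive definite, and the step is the usual $V_t$-weighted projection of $\bar y_t-V_t^{-1}m_t$ onto $\F$. When $h_t\equiv0$, the vector $m_t$ is a sum of past gradients with non-decreasing weights, and it takes the place of momentum.

A round uses one projection, one scalar root computation, and $O(d)$ further operations per cell. A cell that survives at level $j$ has both $S_t$ and $\hat S_t$ within $2^j$ of its anchor (see \eqref{eq:invariant} below), so $j\ge j_t-1$. A round with $e_t\ne0$ therefore ends with $O(\log(2t\max_{s\le t}\norm{e_s}/\norm{e_t}))$ cells, and a round with $e_t=0$ adds none.

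The first property is a regret bound in terms of the computed weights. Write $B_t=B(v_t)$.

\begin{theorem}\label{thm:weighted}
For every $T\ge1$, \cwada satisfies
\[
\widetilde R(T)\le\sqrt2\,(1+6\theta)\,B_T
=\sqrt2\,(1+6\theta)\,D_\infty\sum_{i=1}^d\sqrt{\sum_{t=1}^T\gamma_t\,e_{t,i}^2}.
\]
\end{theorem}

\subsection{Weighting strategy}

The second property is that the weights become small wherever the gradients cancel. Suppose that the cumulative gradient stays in a set of diameter $2^j$ for a while. Level $j$ is then released at most once, and its mass grows exponentially with the increase of $B_t^2$. Since the mass cannot exceed one, $B_t^2$ cannot increase much. The seeds $\pi_k$ decay only polynomially in the number of levels, which is the source of the iterated logarithm.

\begin{theorem}\label{thm:interval}
For every interval $I=\{a,\dots,b\}$, \cwada satisfies
\[
B_b^2-B_{a-1}^2\le36\,\theta^{-3}D_2^2\,\omega(I)^2\,\ell(|I|).
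\]
\end{theorem}

\section{Regret of \cwada}\label{sec:main}

This section states the main result, compares it with the \wada bound, and gives two variants.

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $T\ge1$, let $\cP$ be any family of pairwise disjoint intervals in $[T]$, and let $K$ be the set of rounds in $[T]$ that they do not cover. Then \cwada satisfies
\[
R(T)\le\widetilde R(T)\le\sqrt2\,(1+6\theta)\left[
D_\infty\sum_{i=1}^d\sqrt{\sum_{t\in K}(g_{t,i}-h_{t,i})^2}
+\frac{6D_2}{\theta^{3/2}}\sqrt{\sum_{I\in\cP}\omega(I)^2\,\ell(|I|)}\ \right].
\]
\end{theorem}

The algorithm does not depend on $\cP$, so the right side may be minimized after the losses are known. The empty family recovers the known bounds. With $h_t\equiv0$ it gives \eqref{eq:adagrad} up to the factor $1+6\theta$, and with $h_t=g_{t-1}$ and $\theta\le1/16$ it gives \eqref{eq:variation}. The bound of \wada is recovered in a sharper form.

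\begin{corollary}\label{cor:wada}
Let $h_t\equiv0$, $\theta=1/32$ and $\norm{g_t}_\infty\le G_\infty$. Then
\[
R(T)\le2D_\infty\sqrt{G_\infty}\,\sum_{i=1}^d\sqrt[4]{\sum_{t=1}^T\gamma_t\,t\,g_{t,i}^2},\qquad 0<\gamma_t\le1 .
\]
For all $\alpha$ and $\beta_1$, this is at most $\sqrt{2/d}$ times \eqref{eq:wada} on the same gradient sequence.
\end{corollary}

\begin{proof}
Apply \eqref{eq:compare} with $a_t=\gamma_tg_{t,i}^2$ to Theorem~\ref{thm:weighted}, and use $2^{3/4}\cdot\frac{19}{16}<2$. The coefficient in \eqref{eq:wada} is at least $D_\infty\sqrt{2dG_\infty}$.
\end{proof}

As an example with nonempty $\cP$, consider noise with bounded partial sums. This covers periodic disturbances of mean zero and rounding with error feedback. Such noise can contribute order $\sigma\sqrt T$ to \eqref{eq:adagrad} and \eqref{eq:variation}, but no such term appears below.

\begin{corollary}\label{cor:noise}
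Let $h_t\equiv0$ and $\theta=1$. For every $\sigma>0$ and every decomposition $g_t=s_t+\xi_t-\xi_{t-1}$ with $\norm{\xi_t}\le\sigma$ for $0\le t\le T$,
\[
R(T)\le60D_2\sqrt{\ell(T)\Big(18\sigma^2+18\sigma\sum_{t=1}^T\norm{s_t}+2\sum_{t=1}^T\norm{s_t}^2\Big)}.
\]
\end{corollary}

\begin{proof}
Partition $[T]$ from left to right, closing an interval as soon as its sum of $\norm{s_t}$ reaches $\sigma$. There are at most $1+\sum_t\norm{s_t}/\sigma$ intervals. An interval ending at $b$ has $\omega(I)\le3\sigma+\norm{s_b}$, so $\omega(I)^2\le18\sigma^2+2\norm{s_b}^2$. Apply Theorem~\ref{thm:main} and $42\sqrt2<60$.
\end{proof}

\subsection{Variants of \cwada}

\textbf{Separate intervals for each coordinate.}
On a box, $\widetilde R(T)$ is a sum of one-dimensional linearized regrets. Applying Theorem~\ref{thm:main} to each of them gives the following.

\begin{corollary}\label{cor:box}
Let $\F$ be a box with side lengths $L_1,\dots,L_d$, and run a one-dimensional copy of \cwada with $\theta=1$ on each coordinate. Then
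\[
R(T)\le60\sum_{i=1}^dL_i\,\min_{\cP}\sqrt{\sum_{I\in\cP}\omega_i(I)^2\,\ell(|I|)},
\]
where each minimum is over all partitions of $[T]$ into intervals.
\end{corollary}

\textbf{Predicting by the last gradient.}
A single run with $h_t=g_{t-1}$ benefits from both slow variation and cancellation. Let $\omega^0$ denote the range computed without predictions, and let $\cP$ be a partition of $[T]$. Split the first round off each $I\in\cP$. That round has range at most $\omega^0(I)+\omega^0(I')$, where $I'$ is the preceding interval, if any. The rest of $I$ has range at most $3\omega^0(I)$. The sum in Theorem~\ref{thm:main} for the refined partition is therefore at most $13\sum_{I\in\cP}\omega^0(I)^2\ell(|I|)$.

\section{Lower bounds}\label{sec:lower}

This section shows that the factor $\ell$ has the optimal order, and then separates \cwada from the earlier methods. Throughout, ranges are computed with $h_t\equiv0$.

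\subsection{Optimality of the iterated logarithm}

Let $\Lambda_{N,i}$ be the minimum of $\sum_{I\in\cP}\omega_i(I)^2$ over partitions $\cP$ of $[T]$ into intervals of length at most $N$. On $[-1,1]^d$, Corollary~\ref{cor:box} gives
\[
R(T)\le120\sqrt{\ell(N)}\,\sum_{i=1}^d\sqrt{\Lambda_{N,i}}
\]
for all $N$ and $T$ at once. This is optimal up to an absolute constant.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $d\ge1$ and $1\le N\le T$. For every online algorithm on $[-1,1]^d$, which may be randomized and may know $N$ and $T$, there are losses $f_t(x)=\ip{g_t}{x}$ with $g_t\in\{-1,1\}^d$ such that
\[
\E R(T)\ge c\sqrt{\ell(N)}\,\sum_{i=1}^d\sqrt{\Lambda_{N,i}} .
\]
\end{theorem}

In particular, already for $d=1$, no algorithm satisfies Theorem~\ref{thm:main} with $\ell(n)$ replaced by a non-decreasing function that is $o(\log\log n)$, whatever the constants.

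\subsection{Separation from \wada}

Let $\F=[-1,1]$ and $T=4n\ge8$. For $s\in\{-1,1\}$, consider the losses $f_t(x)=g_tx$ with
\begin{equation}\label{eq:example}
g_t=(-1)^t\quad(t\le2n),\qquad g_t=s/\sqrt T\quad(t>2n).
\end{equation}
The gradients are large at first and small later, which is the regime that motivated \wada. Let $P_\F$ be the projection onto $\F$, and consider any method of the form
\begin{equation}\label{eq:monotone}
m_0=0,\qquad m_t=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t,\qquad x_{t+1}=P_\F(x_t-\eta_tm_t).
\end{equation}
Here $\beta_{1t}\in[0,\beta_1]$ is a non-increasing sequence with $\beta_1<1$. The effective step sizes $\eta_t>0$ are non-increasing, and $\eta_t$ may depend on $T$ and $g_1,\dots,g_t$. This class contains \adagrad, \adamnc and \amsgrad with their usual schedules. It also contains \wada, for which $\eta_t=\alpha\big((t+1)/(2t\sum_{k\le t}k\,g_k^2)\big)^{1/4}$.

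\begin{theorem}\label{thm:sep}
On both sequences \eqref{eq:example}, \cwada with $h_t\equiv0$ and any fixed $\theta$ has regret $O(\sqrt{\log\log T})$. Every method \eqref{eq:monotone} has regret at least $(1-\beta_1)^3\sqrt T/32$ on one of the two.
\end{theorem}

On these sequences the bounds \eqref{eq:adagrad}, \eqref{eq:variation} and \eqref{eq:wada} are all $\Omega(\sqrt T)$, and so is $|S_T|$. Nor can better predictions replace cancellation in general. Change the first half to $g_t=\zeta_t-\zeta_{t-1}$, with independent fair bits $\zeta_t\in\{0,1\}$. Its range is at most one, so the guarantee of \cwada is unchanged. Every predictor has $\E|g_t-h_t|\ge1/2$ in those rounds, and hence $\E(\sum_t(g_t-h_t)^2)^{1/2}\ge\sqrt T/4$.

\section{Conclusion}\label{sec:con}

Weights chosen from the data give a regret bound that implies the \wada, \adagrad and gradient-variation bounds up to constants, and that can be smaller than all three by a factor of order $\sqrt{T/\log\log T}$. Its dependence on the lengths of the intervals is optimal. We have not optimized the constants or evaluated the method on neural networks. On sets other than boxes, Theorem~\ref{thm:main} charges uncovered rounds coordinate-wise but charges intervals in the Euclidean norm. We do not know whether intervals can also be charged coordinate-wise on such sets with the same factor $\ell$.

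\appendix
\section{Appendixes}

\subsection{Lemmas}

\begin{lemma}\label{lem:cells}
Let $V$ be positive definite, $S\in\R^d$ and $u\in\F$. Define
\[
\psi(y,z)=\tfrac12\norm{y-u}_V^2-\ip{S-z}{y-u},
\]
and call $p\,\psi(y,z)$ the potential of the cell $(p,y,z)$.
\begin{enumerate}
\item[(a)] $\psi(y,z)\ge-\frac12\norm{S-z}_{V^{-1}}^2$.
\item[(b)] Merging $(p,y,z)$ with $(\delta,y',z')$ raises the total potential by at most $\frac\delta2\norm{z-z'}_{V^{-1}}^2$.
\item[(c)] Let the cells $(p_k,y_k,z_k)$ merge into $(\mu,\bar y,\bar z)$. Let $z'\in\R^d$, and let $y'$ minimize $\ip{z'-\bar z}{x}+\frac12\norm{x-\bar y}_V^2$ over $x\in\F$. Then
\[
\mu\,\psi(y',z')\le\sum_kp_k\Big[\psi(y_k,z_k)+\tfrac12\norm{S-z_k}_{V^{-1}}^2\Big].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Completing the square gives
\begin{equation}\label{eq:square}
\psi(y,z)=\tfrac12\norm{y-u-V^{-1}(S-z)}_V^2-\tfrac12\norm{S-z}_{V^{-1}}^2 ,
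\end{equation}
which proves (a). The first term is jointly convex in $(y,z)$, so merging does not increase its mass-weighted sum. In (b), the mass-weighted sum of the second term increases by exactly $\frac{p\delta}{2(p+\delta)}\norm{z-z'}_{V^{-1}}^2$. This proves (b).

For (c), the optimality condition $\ip{z'-\bar z+V(y'-\bar y)}{u-y'}\ge0$ can be written as
\[
\ip{z'-\bar z}{y'-u}\le\tfrac12\norm{\bar y-u}_V^2-\tfrac12\norm{y'-u}_V^2-\tfrac12\norm{y'-\bar y}_V^2 .
\]
Therefore
\begin{align*}
\psi(y',z')&=\tfrac12\norm{y'-u}_V^2-\ip{S-\bar z}{y'-u}+\ip{z'-\bar z}{y'-u}\\
&\le\psi(\bar y,\bar z)+\ip{S-\bar z}{\bar y-y'}-\tfrac12\norm{y'-\bar y}_V^2
\ \le\ \psi(\bar y,\bar z)+\tfrac12\norm{S-\bar z}_{V^{-1}}^2 .
\end{align*}
By \eqref{eq:square} the last expression is convex in $(\bar y,\bar z)$, and Jensen's inequality gives (c).
\end{proof}

\begin{lemma}\label{lem:sqrt}
If $0=A_0\le A_1\le\dots\le A_T$ and $K\subseteq[T]$, then
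\[
\sum_{t\in K}\big(\sqrt{A_t}-\sqrt{A_{t-1}}\big)\le\sqrt{\sum_{t\in K}(A_t-A_{t-1})}.
\]
\end{lemma}

\begin{proof}
Let $A'_t=\sum_{s\in K,\,s\le t}(A_s-A_{s-1})$, so that $A'_t\le A_t$. For $t\in K$ the two sequences have the same increment. Concavity then gives $\sqrt{A_t}-\sqrt{A_{t-1}}\le\sqrt{A'_t}-\sqrt{A'_{t-1}}$, and the right sides sum to $\sqrt{A'_T}$.
\end{proof}

\begin{lemma}\label{lem:walk}
Let $d=1$ and $h_t\equiv0$, and let $g_1,\dots,g_T$ be independent uniform signs. There is an absolute constant $C$ such that $\E\Lambda_{N,1}\le CT/\ell(N)$ for all $1\le N\le T$.
\end{lemma}

\begin{proof}
We use two classical estimates. For an interval $I$ and an integer $a\ge2$,
\begin{equation}\label{eq:ball}
\Pr\big(\omega(I)>2a\big)\le|I|/a^2,\qquad \Pr\big(\omega(I)\le2a\big)\ge e^{-2|I|/a^2}.
\end{equation}
To see them, let $X_k$ be the walk formed by the signs in $I$, started at zero. If $|X_k|<a$ throughout, then $\omega(I)\le2a$. The first estimate now follows from Kolmogorov's maximal inequality. For the second, put $\varphi=\pi/(2a)$. The process $\cos(\varphi X_k)/\cos^k\varphi$ is a martingale that vanishes when $|X_k|=a$. Stopping it at that time shows that $|X_k|<a$ throughout with probability at least $\cos^{|I|}\varphi$. Finally, $\tan x\le4x/\pi$ on $[0,\pi/4]$ gives $-\ln\cos\varphi\le2\varphi^2/\pi\le2/a^2$.

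For an integer $r\ge2$, let $M(r)=\lceil e^{3r^2}\rceil$. Choose the largest $r\ge2$ with $r^{8M(r)}\le N$, and put $M=M(r)$. If there is no such $r$, then $N$ is bounded by an absolute constant, and the partition into single rounds proves the lemma. Otherwise $N<(r+1)^{8M(r+1)}$, so $\ell(N)\le C'r^2$ for an absolute constant $C'$.

Let $n_k=r^{4k}$ for $0\le k\le M$, and $a_k=r^{2k-1}$ for $1\le k\le M$. Put $T'=n_M\lfloor T/n_M\rfloor$. For each $k$, cut $[T']$ into consecutive blocks of length $n_k$. Any two of all these blocks are nested or disjoint. Call a block $I$ of length $n_k$, $k\ge1$, \emph{good} if $\omega(I)\le6a_k$. A good block satisfies $\omega(I)^2\le36|I|/r^2$.

Fix $t\le T'$, and let $I_0\subset I_1\subset\dots\subset I_M$ be the blocks containing $t$. For $k\ge1$, the set $I_k\setminus I_{k-1}$ consists of at most two intervals. Let $E_k$ be the event that each of them has range at most $2a_k$. Let $F_k$ be the event $\omega(I_{k-1})>2a_k$. By \eqref{eq:ball},
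\[
\Pr(E_k)\ge e^{-2n_k/a_k^2}=e^{-2r^2},\qquad \Pr(F_k)\le n_{k-1}/a_k^2=r^{-2}.
\]
The range is subadditive under concatenation of intervals, so $I_k$ is good on $E_k\setminus F_k$. The events $E_1,\dots,E_M$ depend on disjoint sets of signs, and $F_k$ is independent of $(E_k,\dots,E_M)$. Conditioning on the largest $k$ for which $E_k$ occurs, we obtain
\[
\Pr(t\text{ lies in no good block})\le(1-e^{-2r^2})^M+r^{-2}\le\exp(-e^{r^2})+r^{-2}\le2r^{-2}.
\]

Now partition $[T]$ into the maximal good blocks and the remaining single rounds. All lengths are at most $n_M\le N$, and a single round has range one. Since $n_M^2\le N\le T$, we have $T-T'<n_M\le T/n_M\le T/r^2$. Hence
\[
\E\Lambda_{N,1}\le(36+2+1)\,T/r^2\le39C'\,T/\ell(N).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weighted}}

\begin{proof}
At the start of round $t$ the active cell has anchor $\hat S_t$, and every frozen cell satisfies
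\begin{equation}\label{eq:invariant}
\norm{\hat S_t-z_j}\le2^j .
\end{equation}
Indeed, a cell that survived round $t-1$ satisfied this inequality, and freezing only moved its anchor towards $\hat S_t$. A newly created cell has anchor $\hat S_t$.

Fix $u\in\F$, and let $\psi_t(y,z)=\frac12\norm{y-u}_{V_t}^2-\ip{S_t-z}{y-u}$, with $V_0=0$. Let $\Psi_t^-$ and $\Psi_t$ be the sums of $p\,\psi_t(y,z)$ over the cells present at the start and at the end of round $t$, respectively. The initial cell gives $\Psi_0=0$. Write $\Delta_t=B_t-B_{t-1}$. The two diameter bounds give $\frac12\norm{y-u}_{V_t-V_{t-1}}^2\le(1+\theta)\Delta_t/\sqrt2$ for all $y\in\F$. Since $x_t$ is the mean of the points,
\[
\Psi_t^--\Psi_{t-1}\le\frac{1+\theta}{\sqrt2}\Delta_t-\ip{g_t}{x_t-u}.
\]
Summing over $t$, we get
\begin{equation}\label{eq:telescope}
\sum_{t=1}^T\ip{g_t}{x_t-u}\le\frac{1+\theta}{\sqrt2}B_T+\sum_{t=1}^{T-1}(\Psi_t-\Psi_t^-)-\Psi_T^- .
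\end{equation}

Suppose that $B_t=0$. Then $e_1=\dots=e_t=0$ and $V_t=0$, and the only cell is the active one, with anchor $\hat S_t=S_t$. So $\Psi_t^-=0$ and $\Psi_t=\ip{m_t}{\tilde x_{t+1}-u}\le0$. Such rounds contribute nothing positive to \eqref{eq:telescope}. We may therefore assume $B_T>0$ and restrict all sums below to rounds with $B_t>0$.

For these rounds define
\[
\nu_t=\frac{D_2^2}{\sqrt2\,\theta B_t},\qquad q_t=\sum_{j\in J_t}4^j\delta_{t,j},\qquad Q=\sum_{t\le T}\nu_tq_t .
\]
The sequence $\nu_t$ is non-increasing, and $\norm{x}_{V_t^{-1}}^2\le\nu_t\norm{x}^2$ for all $x$. The masses and the seeds $\pi_k$ each sum to at most one, so $q_t\le2w_t\le4\theta^3B_t\Delta_t/D_2^2$. Hence
\begin{equation}\label{eq:Q}
Q\le2\sqrt2\,\theta^2B_T .
\end{equation}

Let $C_t$ be the sum of $\frac p2\norm{S_t-z}_{V_t^{-1}}^2$ over the active cell and the cells released in round $t$, before they are merged. By Lemma~\ref{lem:cells}(c), merging them and taking the step raises the potential by at most $C_t$. Splitting the resulting cell into the masses $\gamma_t$ and $\delta_{t,j}$ does not change the potential. A surviving cell at level $j$ has $\norm{\hat S_{t+1}-z_j}\le2^j$, so Lemma~\ref{lem:cells}(b) gives
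\begin{equation}\label{eq:round}
\Psi_t-\Psi_t^-\le C_t+\tfrac12\nu_tq_t .
\end{equation}
Let $\rho_t$ be the sum of $4^jp_j$ over the cells released in round $t$. Let $\rho^*$ be the same sum over the cells that survive the release in round $T$. These survivors have $\norm{S_T-z_j}\le2^j$, so Lemma~\ref{lem:cells}(a) gives
\begin{equation}\label{eq:last}
-\Psi_T^-\le C_T+\tfrac12\nu_T\rho^* .
\end{equation}
The mass of each frozen cell is a sum of earlier deposits $\delta_{s,j}$ at its level. Each deposit is counted in at most one of $\rho_1,\dots,\rho_T,\rho^*$. Because $\nu_t$ is non-increasing,
\begin{equation}\label{eq:charge}
\sum_{t\le T}\nu_t\rho_t+\nu_T\rho^*\le Q .
\end{equation}

It remains to bound $C_t$. Write $S_t-z=e_t+(\hat S_t-z)$. Young's inequality and \eqref{eq:invariant} give
\[
C_t\le\frac{1+\theta}2\,\mu_t\norm{e_t}_{V_t^{-1}}^2+\frac{1+\theta^{-1}}2\,\nu_t\rho_t .
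\]
Recall that $\mu_t=\gamma_t+\sum_j\delta_{t,j}$. Since $\norm{e_t}\le2^j$ for $j\in J_t$, we have $\sum_j\delta_{t,j}\norm{e_t}_{V_t^{-1}}^2\le\nu_tq_t$. Also,
\[
\gamma_t\norm{e_t}_{V_t^{-1}}^2\le\frac{D_\infty}{\sqrt2}\sum_{i:\,v_{t,i}>0}\frac{v_{t,i}-v_{t-1,i}}{\sqrt{v_{t,i}}}\le\sqrt2\,\Delta_t .
\]
Therefore
\begin{equation}\label{eq:C}
C_t\le\frac{1+\theta}{\sqrt2}\Delta_t+\frac{1+\theta}2\,\nu_tq_t+\frac{1+\theta^{-1}}2\,\nu_t\rho_t .
\end{equation}
Substituting \eqref{eq:round}--\eqref{eq:C} into \eqref{eq:telescope} yields
\[
\sum_{t=1}^T\ip{g_t}{x_t-u}\le\sqrt2\,(1+\theta)B_T+\frac{3+\theta+\theta^{-1}}2\,Q .
\]
As $\theta\le1$, the coefficient of $Q$ is at most $5/(2\theta)$. By \eqref{eq:Q}, the last term is at most $5\sqrt2\,\theta B_T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:interval}}

\begin{proof}
Put $n=|I|$ and $\omega=\omega(I)$. Since $w_t=\theta^3(B_t^2-B_{t-1}^2)/D_2^2$, we must show that $\sum_{t\in I}w_t\le36\,\omega^2\ell(n)$. A round with $e_t=0$ has $w_t=0$, so we may assume $\omega>0$. Let $j=\lceil\log_2\omega\rceil$ and $\chi_t=4^{-j}w_t$. As $4^j\le4\omega^2$, it suffices to prove $\sum_{t\in I}\chi_t\le9\,\ell(n)$.

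Let $t\in I$ with $e_t\ne0$. Since $\norm{e_t}\le\omega$, the integer $k_t=j-j_t$ is nonnegative. From $1\ge\delta_{t,j_t}\ge\frac12\,4^{-j_t}w_t$ we get
\begin{equation}\label{eq:single}
\chi_t\le2\cdot4^{-k_t}\le2 .
\end{equation}
Call such a round \emph{light} if $2^{k_t}\ge t-a+2$, and \emph{heavy} otherwise. By \eqref{eq:single}, the light rounds contribute at most $2\sum_{s\ge2}s^{-2}<1.3$ in total, and round $b$ contributes at most $2$.

We claim that level $j$ is released at most once in rounds $a,\dots,b-1$. Suppose that it is released in such a round $t_0$, and consider a round $t$ with $t_0<t\le b-1$. If the level is occupied at the start of round $t$, its anchor is a convex combination of $\hat S_{t_0+1},\dots,\hat S_t$. These points lie in $\Omega(I)$, and so do $S_t$ and $\hat S_{t+1}$. Both distances in the release test are thus at most $\omega\le2^j$, which proves the claim.

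Within a round, the release precedes the freezing. So the rounds $a,\dots,b-1$ split into at most two stretches, in each of which level $j$ loses no mass between its first and last deposit.

In a heavy round, $2^{k_t}\le t-a+1\le\min\{t,n\}$. Hence $j\in J_t$ and
\[
\pi_{k_t}\ge\varepsilon:=\frac1{(1+\log_2n)(2+\log_2n)} .
\]
Thus $\delta_{t,j}\ge(p_j+\varepsilon)\chi_t$. The deposit multiplies $p_j+\varepsilon$ by at least $1+\chi_t\ge e^{\chi_t/2}$, where we used $0\le\chi_t\le2$. Since $p_j+\varepsilon$ always lies in $[\varepsilon,1+\varepsilon]$, the heavy rounds of one stretch contribute at most
\[
2\ln(1+1/\varepsilon)\le4\ln(2+\log_2n)=4(\ln2)\,\ell(n).
\]
Altogether, $\sum_{t\in I}\chi_t\le3.3+8(\ln2)\,\ell(n)\le9\,\ell(n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Apply Lemma~\ref{lem:sqrt} to $A_t=v_{t,i}$ and the set $K$, for each coordinate $i$. Since $\gamma_t\le1$,
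\[
\sum_{t\in K}(B_t-B_{t-1})\le D_\infty\sum_{i=1}^d\sqrt{\sum_{t\in K}e_{t,i}^2}.
\]
Next apply the lemma to $A_t=B_t^2$ and the set $[T]\setminus K$. Theorem~\ref{thm:interval} gives
\[
\sum_{t\in[T]\setminus K}(B_t-B_{t-1})\le\sqrt{\sum_{I\in\cP}\sum_{t\in I}(B_t^2-B_{t-1}^2)}
\le\frac{6D_2}{\theta^{3/2}}\sqrt{\sum_{I\in\cP}\omega(I)^2\,\ell(|I|)} .
\]
The two left sides add up to $B_T$, and Theorem~\ref{thm:weighted} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Draw all $g_{t,i}$ as independent uniform signs. The point $x_t$ is independent of $g_t$, so the expected loss of the algorithm is zero. By \eqref{eq:khintchine},
\[
\E R(T)=\sum_{i=1}^d\E|S_{T,i}|\ge d\sqrt{T/3}.
\]
Lemma~\ref{lem:walk} and Jensen's inequality give $\sqrt{\ell(N)}\,\E\sum_i\sqrt{\Lambda_{N,i}}\le d\sqrt{CT}$. With $c=1/\sqrt{3C}$, the quantity $R(T)-c\sqrt{\ell(N)}\sum_i\sqrt{\Lambda_{N,i}}$ has nonnegative expectation. Hence, for some fixed choice of the signs, its expectation over the randomness of the algorithm is nonnegative.
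\end{proof}

\subsection{Proof of Theorem~\ref{thm:sep}}

\begin{proof}
For \cwada, apply Theorem~\ref{thm:main} with the single interval $\{1,\dots,2n\}$. Its range is one, and the uncovered rounds have $\sum_{t>2n}g_t^2=1/2$. This gives $R(T)=O(\sqrt{\ell(T)})$.

Now consider a method \eqref{eq:monotone}. Put $b=1-\beta_1$ and $\eta=\eta_{2n}$. Neither $\eta$ nor $x_{2n+1}$ depends on $s$. For $t\le2n$, the numbers $a_t=g_tm_t$ satisfy $a_t=1-\beta_{1t}-\beta_{1t}a_{t-1}$, with $a_0=0$. Since $\beta_{1t}$ is non-increasing, induction gives
\[
b^2\le(1-\beta_{1t})^2\le a_t\le1-\beta_{1t}.
\]
Before projection, the iterate therefore moves right in odd rounds and left in even rounds, each time by at least $b^2\eta$.

Let $\kappa=\min\{2,b^2\eta\}$. After an even round of the first half, the iterate is at most $1-\kappa$. The loss in rounds $2k-1$ and $2k$ together is $x_{2k}-x_{2k-1}$. This is nonnegative for $k=1$, and at least $\kappa$ for $2\le k\le n$. The comparator $u=-s$ has zero loss in the first half, so
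\[
R(T)\ge(n-1)\kappa+\frac1{\sqrt T}\sum_{t=2n+1}^T(1+s\,x_t),
\]
where all terms are nonnegative.

If $\eta\ge b/(4\sqrt T)$, then $n-1\ge T/8$ gives $R(T)\ge b^3\sqrt T/32$. Otherwise, choose $s$ with $s\,x_{2n+1}\ge0$. For $k\ge1$ we have $|m_{2n+k}|\le\beta_1^k+1/\sqrt T$. The total movement in the second half is thus at most $\eta(1/b+\sqrt T/2)\le1/2$. So $1+s\,x_t\ge1/2$ for all $t>2n$, and $R(T)\ge\sqrt T/4$.
\end{proof}

\end{document}
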